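# POLYNOMIAL COMPLEXITY WITH AN APPROXIMATE MOREAU-YOSIDA REGULARIZATION: THE CRITICAL RELATIVE TOLERANCE IS 1/n UP TO LOGARITHMS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Suppose that a strongly convex function on $\Re^n$ is accessible only through approximate proximal points, with a fixed proximal parameter, and its exact values at these points. Each proximal subproblem is solved to a relative tolerance $\delta$ in objective value. Let $\kappa$ be the condition number of the Moreau-Yosida regularization. We ask when the distance to the minimizer can be reduced by the factor $\kappa$ with a number of calls polynomial in $n$ and $\ln\kappa$. We give a randomized algorithm that does this for $\delta\le c/(n\sqrt{\ln n})$. We prove that no algorithm does it against a worst-case inner solver if $\delta n/\ln^7n\to\infty$. For every fixed $\delta>0$, $2^{\Omega(n^{1/7})}$ calls are necessary once $\ln\kappa\ge Cn^{2/7}$.

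**AMS Subject Classification:** 90C25, 90C60

**Key Words:** convex optimization, Moreau-Yosida regularization, inexact proximal point, relative tolerance, oracle complexity

## 1. Introduction

We study the problem

$$\min_{x\in\Re^n} f(x),\tag{1}$$

where $n\ge2$ and $f:\Re^n\to\Re$ is strongly convex with modulus $b>0$ and need not be differentiable. Let $x^*$ be its minimizer. For a fixed $\lambda>0$, the Moreau-Yosida regularization of $f$ is

$$F(x)=\min_{z\in\Re^n}\Big\{f(z)+\frac1{2\lambda}\|z-x\|^2\Big\}.\tag{2}$$

Write $p(x)$ for the minimizer in (2), and put $F^*=f(x^*)$ and $\kappa=1+1/(b\lambda)$. We recall the following facts from [6].

**Proposition 1.** *The function $F$ is differentiable, and its gradient $g(x)=(x-p(x))/\lambda$ is Lipschitz with constant $1/\lambda$. It is strongly convex with modulus $1/(\lambda\kappa)$ and attains its minimum $F^*$ at $x^*$.*

Usually (2) is solved only approximately. A *$\delta$-oracle*, $0<\delta<1$, answers a query $x$ with a pair $(p^\alpha,f(p^\alpha))$ such that

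$$f(p^\alpha)+\frac1{2\lambda}\|p^\alpha-x\|^2\le F(x)+\frac{\delta}{2\lambda}\|p^\alpha-x\|^2.\tag{3}$$

Its choice may depend on earlier queries, as that of a warm-started inner solver does. Equivalently, it returns the approximations of Fukushima and Qi [5],

$$F^\alpha(x)=f(p^\alpha)+\frac1{2\lambda}\|p^\alpha-x\|^2,\qquad g^\alpha(x)=\frac{x-p^\alpha}{\lambda}.$$

These two quantities are all that the trust region methods of Sagara and Fukushima [13] and of Zhao and Gu [17] learn about $f$. In [17] the radius is proportional to $\|g^\alpha\|$. After a rejected step, the tolerance is capped by a multiple of the squared radius, which is a condition of the form (3). The tolerance is also decreased geometrically along the iterations.

It is natural to ask what a condition of the form (3) achieves alone. For every fixed $\delta<1$, the iteration $x\leftarrow p^\alpha$ halves $F-F^*$ in $O(\kappa)$ calls. With exact proximal points, cutting-plane methods make the dependence on $\kappa$ logarithmic [11]. *How small must $\delta$ be for a complexity polynomial in $n$ and $\ln\kappa$?*

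Let $N(n,\kappa,\delta)$ be the least number of calls with which a randomized algorithm finds $\hat x$ satisfying

$$\|\hat x-x^*\|\le R/\kappa$$

with probability at least $2/3$, for every $f$ with $\|x^*\|\le R$ and every $\delta$-oracle. The algorithm knows $b,\lambda,R,\delta$. Replacing $f$ by $\lambda t^{-2}f(t\,\cdot)$ shows that we may take $\lambda=1$ and any convenient $R$. We take $\lambda=1$ from now on. We prove:

* If $\delta\le c/(n\sqrt{\ln n})$, then $N$ is bounded by a polynomial in $n$ and $\ln\kappa$ (Theorem 6).
* If $\delta n/\ln^7 n\to\infty$, it is bounded by no such polynomial (Theorem 12 and Corollary 13).

The second statement is the main one. It holds although every reported value $f(p^\alpha)$ is exact, and although the relative error of $g^\alpha$, which is $O(\sqrt\delta)$, may be as small as $n^{-1/2+o(1)}$.

Criterion (3) is criterion (C2) of Lin, Mairal and Harchaoui [10], who obtain a $\sqrt\kappa$ dependence for $\delta$ of order $\kappa^{-1/2}$. The guarantees for inexact cutting-plane methods in [7] require absolute errors below the final accuracy at every call. Vasin and Gasnikov [15] prove lower bounds for gradient methods with relative errors. Their dimension grows with the number of steps, so a polynomial in $n$ and $\ln\kappa$ is not excluded.

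The closest results concern oracles that return only a perturbed function value. Belloni, Liang, Narayanan and Rakhlin [1] reach accuracy $\varepsilon$ with polynomially many values whose errors are uniformly $O(\varepsilon/n)$. Superpolynomial lower bounds for larger errors are due to Singer and Vondrák [14] and to Risteski and Li [12]. Our upper bound is an analogue of [1] for errors that are not uniformly small. The lower bounds of [12, 14] hide the descent directions. That is impossible here, because every reply of a $\delta$-oracle at a nonoptimal point gives one.

We shall use two consequences of (3).

**Proposition 2.** *If $\delta\le1/4$, then*

$$\tfrac12\|x-p^\alpha\|\le\|g(x)\|\le\|x-x^*\|,\qquad 0\le F^\alpha(x)-F(x)\le4\delta\,(F(x)-F^*).$$

*Proof.* Strong convexity of the objective in (2) gives $\|p^\alpha-p(x)\|^2\le\delta\|p^\alpha-x\|^2$. This and Proposition 1 yield the first two inequalities. The others follow from (3) and $\|g(x)\|^2\le2(F(x)-F^*)$. □

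Section 2 describes the algorithm and Section 3 analyzes it. Section 4, which is independent of them, proves the lower bound.

## 2. Algorithm

The algorithm halves a given bound $\Delta\ge F(x_0)-F^*$. Its trust region is a Gaussian cloud $x+Bw$, where $w$ is standard normal in $\Re^n$. It enlarges the cloud while keeping most of it at low function values. This principle goes back to Gaussian adaptation [8], and the gradient estimates are those of natural evolution strategies [16].

Set

$$T=\frac1{28000\,n},\qquad L=\sqrt{2\ln(8/T)},\qquad \tau=\frac{T}{12L},$$

and assume $\delta\le\tau/24$. After one call at $x_0$, define

$$\underline F=F^\alpha(x_0)-2\Delta,\qquad V(y)=\frac{F(y)-\underline F}{1000\Delta}.$$

By Proposition 2, $V\ge0$ and $V(x_0)\le1/500$. For nonsingular $B$ put $h(w)=e^{-V(x+Bw)}$ and

$$H(x,B)=\mathbb E\,h,\qquad \Psi(x,B)=H(x,B)+T\ln|\det B|,$$

$$P(x,B)=\big(\mathbb E[hw],\ \mathbb E[h(ww^\top-I)]+TI\big).$$

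For a vector $u$ and a symmetric matrix $S$ we write $\|(u,S)\|^2=\|u\|^2+\|S\|_F^2$.

**Algorithm 1.** (One Halving Phase)

*Step 1.* Given $x_0$, $\Delta$ and a sample size $K$, compute $\underline F$. Set $x=x_0$ and $B=\sqrt{\Delta/n}\,I$.

*Step 2.* For $l=1,\dots,K$, draw an independent standard normal vector $w_l$, call the oracle at $x+Bw_l$, and put
$$h_l=\exp\Big(-\frac{F^\alpha(x+Bw_l)-\underline F}{1000\Delta}\Big).$$
Form $\hat H$ and $\hat P$ by replacing the expectations in $H$ and $P$ with averages over the pairs $(h_l,w_l)$.

*Step 3.* If $\hat H<0.95$, set $x=x_0+(x-x_0)/500$ and $B=B/7500$, and go to Step 2.

*Step 4.* If $\|\hat P\|\le3\tau/4$, return $x$.

*Step 5.* Let $(u,S)=(\tau/50)\hat P/\|\hat P\|$. Set $x=x+Bu$ and $B=B(I+S)$, and go to Step 2.

**Remark 1.** The values of $F$ at the centers need not decrease. Progress is measured by $\Psi$.

## 3. Polynomial Complexity

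We first show that $P$ is the gradient of $\Psi$ in local coordinates, with a remainder independent of $n$ and $\kappa$.

**Lemma 3.** *Let $r=\|(u,S)\|\le1/2$ and $(x',B')=(x+Bu,B(I+S))$. Then*

$$\Psi(x',B')\ge\Psi(x,B)+\langle P(x,B),(u,S)\rangle-\tfrac{25}2r^2,\qquad |H(x',B')-H(x,B)|\le\sqrt2\,r+12r^2.$$

*Proof.* Let $H_t=H(x+tBu,B(I+tS))$. This is the integral of $h\in[0,1]$ against the density of $tu+(I+tS)w$. At $t=0$, the first two $t$-derivatives of the logarithm of this density are

$$\ell'=\langle w,u+Sw\rangle-\operatorname{tr}S,\qquad \ell''=-\|u+Sw\|^2-2\langle Sw,u+Sw\rangle+\operatorname{tr}S^2.$$

We have $\mathbb E\,\ell'^2\le2r^2$ and $\mathbb E|\ell''|\le4r^2$. Hence $H_0'=\mathbb E[h\ell']$, $|H_0'|\le\sqrt2\,r$ and $|H_0''|\le6r^2$.

At any $t\in[0,1]$, the same computation applies with the direction $((I+tS)^{-1}u,(I+tS)^{-1}S)$, whose norm is at most $2r$. Thus $|H_t''|\le24r^2$. Finally, $T\ln\det(I+tS)$ has derivative $T\operatorname{tr}S$ at zero, and its second derivative is at least $-4Tr^2\ge-r^2$. □

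The next lemma justifies the stopping test. It needs no bound on the distance to $x^*$ in the metric of the cloud.

**Lemma 4.** *If $H(x,B)\ge0.9$ and $\|P(x,B)\|\le\tau$, then $F(x)-F^*\le\Delta/2$.*

*Proof.* Let $U(w)=V(x+Bw)$, so that $h=e^{-U}$. Gaussian integration by parts gives

$$\|\mathbb E[h\nabla U]\|\le\tau,\qquad \|\mathbb E[h\nabla U\,w^\top]-TI\|_F\le\tau.\tag{4}$$

Let $U$ attain its minimum $U^*$ at $ry$, where $r\ge0$ and $\|y\|=1$. Put $s=\langle y,w\rangle$, let $\bar s$ be the projection of $s$ onto $[-L,L]$, and set $\omega=1+\bar s/(6L)$. Then $5/6\le\omega\le7/6$ and $\mathbb E\,\omega=1$. Another integration by parts gives

$$\mathbb E[(s-\bar s)h\,\partial_yU]=\mathbb E\big[h\big(1_{\{|s|>L\}}-s(s-\bar s)\big)\big]\le2e^{-L^2/2}=T/4.$$

Together with (4), this yields

$$\mathbb E[\omega h\,\partial_yU]\ge-\tau+\frac{T-\tau-T/4}{6L}\ge0.\tag{5}$$

Put $a=U(0)-U^*$ and $Y=h\langle\nabla U,w\rangle$. Convexity gives $Y\ge h(U-U(0))\ge-a$, and (4) gives $\mathbb EY\le2nT$. Multiply the inequality $U-U^*\le\langle\nabla U,w\rangle-r\,\partial_yU$ by $\omega h$ and use (5). We obtain

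$$\mathbb E[\omega h(U-U^*)]\le\mathbb E[\omega Y]\le\tfrac76(2nT+a)-a.$$

By convexity, $U\ge U(0)$ on a half-space of probability $1/2$. The integral of $h$ over this half-space is at least $1/2-(1-H)\ge0.4$. So the left side is at least $a/3$. It follows that $a\le14nT=1/2000$, and $F(x)-F^*=1000\Delta a\le\Delta/2$. □

Call an execution of Step 2 *accurate* if $|\hat H-H|\le\tau/4$ and $\|\hat P-P\|\le\tau/4$.

**Lemma 5.** *As long as Step 2 is accurate, it is executed at most $k_{\max}=\lfloor200\tau^{-2}\ln(n\kappa)\rfloor+1$ times, and the returned point satisfies $F(x)-F^*\le\Delta/2$.*

*Proof.* Initially, Lipschitz continuity of $g$ gives $\mathbb EV(x_0+Bw)\le1/500+1/2000$, so $H\ge0.99$. We show that every update preserves $H\ge0.9$ and increases $\Psi$ by at least $\tau^2/200$.

In Step 5, $\langle P,\hat P\rangle/\|\hat P\|\ge\tau/2$. Lemma 3 with $r=\tau/50$ gives the stated increase, and the new value of $H$ is at least $0.95-\tau$.

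In Step 3, $H\ge0.9$ implies $\mathbb P(V(x+Bw)>1)\le0.1/(1-e^{-1})<1/6$. Hence the symmetric convex set

$$Z=\{w: V(x+Bw)\le1,\ V(x-Bw)\le1\}$$

has Gaussian measure at least $2/3$. Borell's lemma [2] gives $\mathbb P(w\notin tZ)\le2^{-(t+1)/2}$ for every such set and every $t\ge1$. Let $(x',B')$ be the new pair. For $w\in15Z$, convexity gives

$$V(x'+B'w)\le V(x_0)+\tfrac1{500}V(x+Bw/15)\le0.004.$$

Thus $H(x',B')\ge(1-2^{-8})e^{-0.004}\ge0.99$. So $\Psi$ increases by at least $0.04-\tau/4-nT\ln7500>0.03$.

Since $V(y)\ge\|y-x^*\|^2/(2000\kappa\Delta)$, at every iteration

$$0.9\le H\le\frac{\int e^{-V}}{(2\pi)^{n/2}|\det B|}\le\frac{(1000\kappa\Delta)^{n/2}}{|\det B|}.$$

The total increase of $\Psi$ is therefore at most $0.01+\frac{nT}2\ln(1000n\kappa)+T\le\ln(n\kappa)$. This bounds the number of iterations. At termination $\|P\|\le\tau$, and Lemma 4 applies. □

**Theorem 6.** *There is an absolute constant $c>0$ with the following property. Let $\delta\le c/(n\sqrt{\ln n})$, $\|x^*\|\le R$ and $0<\varepsilon<1$. With any $\delta$-oracle, repeated use of Algorithm 1 finds $\hat x$ with $\|\hat x-x^*\|\le\varepsilon R$, with probability at least $2/3$, in*

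$$O\big(n^8\ln^3n\,\ln^2(n\kappa)\,\ln^2(2\kappa/\varepsilon)\big)$$

*calls. The arithmetic work per call is polynomial in $n$.*

*Proof.* Choose $c$ so that $\delta\le\tau/24$. Start with $x_0=0$ and $\Delta=R^2/2$. Run $J=\lceil\log_2(\kappa/\varepsilon^2)\rceil$ phases, halving $\Delta$ each time and allowing at most $k_{\max}$ iterations per phase. If all estimates are accurate, Lemma 5 and strong convexity give the conclusion.

Consider one execution of Step 2, assuming that all earlier ones were accurate. Proposition 2 gives

$$0\le h(w_l)-h_l\le4\delta\sup_{t\ge0}te^{-t}\le2\delta.$$

Let $X(w)=(1,w,ww^\top-I)$. Then $\mathbb E\|X\|^2=(n+1)^2$, and $\mathbb E\langle X,y\rangle^2\le2$ for every unit vector $y$. By the Cauchy-Schwarz inequality, the conditional mean of $h_lX(w_l)$, given the past, is within $2\sqrt2\,\delta\le\tau/8$ of $\mathbb E[hX]$.

The deviations from these conditional means are martingale differences, and their average has second moment at most $(n+1)^2/K$. Hence the execution is inaccurate with probability at most $64(n+1)^2/(K\tau^2)$.

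Take $K=\lceil192(n+1)^2Jk_{\max}/\tau^2\rceil$. The total failure probability is at most $1/3$. The number of calls is at most $J(1+Kk_{\max})$, and $\tau^{-2}=O(n^2\ln n)$. □

## 4. Superpolynomial Complexity

We construct a function with sharp ridges of geometrically increasing slopes, from which hidden descending directions, called *doors*, branch off. A proximal point lies on every ridge that is much steeper than the current gradient. A small change of the subgradient across such a ridge will make the unopened doors invisible, even in the exact value of $f$. The oracle therefore opens doors only when the gradient is small.

The doors have $d$ levels. Opening a door moves the minimizer into a region where the doors of lower levels are still closed. The work then doubles with each level.

The notation below is local to this section. Fix an integer $d\ge2$ and $2^{-d}\le\delta\le1/4$. Let $A\ge8$ be an integer and $A'>0$. Both are absolute constants, chosen in Lemma 8. Put

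$$M=2^{Ad},\qquad q=d(d+1),\qquad R=M^{3d+1},\qquad h_i=M^i,\qquad \Gamma_i=M^{-i},$$

$$D=(4d+2)Ad+4,\qquad a_j=2^j\Gamma_d\ \ (1\le j\le D),\qquad m=\lceil A'd^5/\delta\rceil,$$

$$\beta=\sqrt{\frac{\delta}{512q}},\qquad \zeta=\frac{\beta}{3D}.$$

Then $a_D=16MR$ and

$$M\ge14/\delta,\qquad M\ge2(q+1),\qquad \sqrt M>3+2^{d+1}\sqrt d.\tag{6}$$

Assume $n\ge d+Dm$ and $b\le M^{-4d-2}$. Write $x=(t,s_1,\dots,s_D,x')$, with $t\in\Re^d$ and $s_j\in\Re^m$. Define $w(x)\in\Re^d$ by $w_i=M^{-2i}t_i$, and write $w_{\ge i}=(w_i,\dots,w_d)$.

**The doors.** For $1\le i\le d$ and $k=d-i+1$, take the $d+1$ tilings of $\Re^k$ by the cubes

$$h_i\Big(z+\frac{l}{d+1}(1,\dots,1)+[0,1)^k\Big),\qquad z\in\mathbb Z^k,$$

indexed by $l=0,\dots,d$. A *door of level $i$* is one of these cubes that meets $[-MR,MR]^k$. We write $i(c)$ for the level of a door $c$.

Let $\sigma_c(w)\in\Re^k$ be the position of $w_{\ge i}$ in the coordinates that identify $c$ with $[0,1)^k$, and put $\nu=1/(2d+2)$. We say that:

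* $c$ *contains* $w$ if $\sigma_c(w)\in[0,1)^k$;
* $c$ is *active* at $w$ if $\sigma_c(w)\in(\nu/2,1-\nu/2)^k$;
* $w$ is in the *core* of $c$ if $\sigma_c(w)\in[\nu,1-\nu]^k$.

At most $q$ doors are active at a point. A given coordinate is at distance less than $\nu h_i$ from the faces of at most one tiling. So every $w$ with $\|w\|\le MR$ is in the core of some door of each level. This is the usual shifted-grid argument (see, e.g., [3]).

Choose a $C^2$ function $\chi_0:\Re\to[0,1]$ that equals $1$ on $[\nu,1-\nu]$ and vanishes outside $(\nu/2,1-\nu/2)$, with $\chi_0'=O(d)$ and $\chi_0''=O(d^2)$. Put $\chi(\sigma)=\prod_l\chi_0(\sigma_l)$.

Each door has a *secret*: a uniform number $\xi_c\in[0,1]$ and uniform vectors $u_{c,1},\dots,u_{c,D}\in\{\pm m^{-1/2}\}^m$. All these variables are independent. For a door of level $i$, with $\sigma=\sigma_c(w)$, define

$$\psi_c(w)=\eta h_i\Big[1-\chi(\sigma)\big(1+\zeta(1+\xi_c+\sigma_1)\big)\Big].$$

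Here $\sigma_1$ corresponds to $w_i$. We take $\eta=c_0d^{-5}$, with an absolute constant $c_0\le1/2$ so small that

$$\|\nabla\psi_c\|\le\frac1{4q},\qquad h_i\|\nabla^2\psi_c\|\le\frac1{4q}.\tag{7}$$

Let $E_i=\eta h_i/D$, and define $y_c=(y_{c,1},\dots,y_{c,D})$ by

$$y_{c,j}=\begin{cases}(E_i/a_j)\,u_{c,j},&a_j\ge\Gamma_i,\\ 0,&a_j<\Gamma_i.\end{cases}$$

These definitions give

$$\psi_c\ge-\beta E_i,\qquad \|y_c\|\le 2E_i/\Gamma_i\le M^{2i}.\tag{8}$$

Where $c$ is inactive, $\psi_c=DE_i$ and its first two derivatives vanish.

**The functions.** For $\theta\in\Theta=\prod_c[0,h_{i(c)}]$ let

$$G(w,\theta)=\tfrac12\|w\|^2+\tfrac12\|\theta\|^2+\sum_c\theta_c\psi_c(w).$$

By (7), the Hessian of $G$ differs from the identity by at most $1/2$ in norm. So $G$ is strongly convex on $\Re^d\times\Theta$. For a set $\mathcal K$ of doors, define

$$\phi_{\mathcal K}(x)=\min_{\substack{\theta\in\Theta\\ \theta_c=0\ (c\notin\mathcal K)}}\Big\{G(w(x),\theta)+\sum_{j=1}^Da_j\|r_j\|\Big\},\qquad r_j=s_j-\sum_c\theta_cy_{c,j},\tag{9}$$

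$$f_{\mathcal K}=\phi_{\mathcal K}+W,\qquad W(x)=\frac b2\|x\|^2+\frac1\delta(\|x\|-R)_+^2.$$

Each $f_{\mathcal K}$ is finite and strongly convex with modulus $b$. It depends only on the secrets of the doors in $\mathcal K$. Let $p_{\mathcal K}$ be its proximal mapping. The hard function $f$ is obtained when $\mathcal K$ consists of all doors.

For $v=(v_1,\dots,v_D)$ and $w=w(x)$, the optimality conditions of (9) are

$$\|v_j\|\le a_j,\qquad \langle v_j,r_j\rangle=a_j\|r_j\|\qquad(1\le j\le D),\tag{10}$$

$$\theta_c=\Pi_{[0,h_{i(c)}]}\big(\langle v,y_c\rangle-\psi_c(w)\big)\qquad(c\in\mathcal K),\tag{11}$$

where $\Pi$ denotes projection. If a feasible $\theta$ and a vector $v$ satisfy them, then $\theta$ is optimal and

$$\big((M^{-2i}\partial_{w_i}G(w,\theta))_{i\le d},\ v,\ 0\big)\in\partial\phi_{\mathcal K}(x).\tag{12}$$

Every subgradient has this form. Since (10) implies $\langle v,y_c\rangle\le DE_{i(c)}$, we also have:

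$$\text{under (10), the right side of (11) is zero for every inactive door.}\tag{13}$$

**Lemma 7.** *For every $\mathcal K$, we have $\phi_{\mathcal K}\ge-R^2$ and $f_{\mathcal K}(0)\le0$, and the minimizer of $f_{\mathcal K}$ has norm at most $R/2$. If $z=p_{\mathcal K}(x)$ and $\gamma=\|x-z\|$, then $\gamma\le\|x\|+R/2$, and the subgradient $\pi=x-z-\nabla W(z)\in\partial\phi_{\mathcal K}(z)$ satisfies*

$$\|\pi\|\le2\max\{\gamma,\Gamma_d\}.$$

*Proof.* Only active doors have $\psi_c<0$, so $\phi_{\mathcal K}\ge-qh_d^2\ge-R^2$. Taking $\theta=0$ gives $f_{\mathcal K}(0)\le0$.

Minimize $G$ over $w$ and the feasible $\theta$. At the minimum, $\theta_c=0$ for inactive doors and $w=-\sum_c\theta_c\nabla\psi_c$, so $\|w\|\le h_d$. Taking $r_j=0$ and $x'=0$ gives a minimizer $\bar x$ of $\phi_{\mathcal K}$ with $\|\bar x\|\le(q+1)M^{3d}\le R/2$.

Now $\nabla W(z)=\mu z$ for some $\mu>0$, and $\langle\pi,z-\bar x\rangle\ge0$. If $x=z$ is the minimizer of $f_{\mathcal K}$, then $\pi=-\mu z$, and hence $\|z\|\le R/2$. The bound on $\gamma$ follows from Proposition 1.

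If $\|z\|\le R$, then $\|\pi\|\le\gamma+bR\le\gamma+\Gamma_d$. Otherwise $\langle\pi,z\rangle\ge-\frac12\|\pi\|\|z\|$, and so $\gamma^2=\|\pi+\mu z\|^2\ge\frac34\|\pi\|^2$. □

**The simulated oracle.** It keeps a set $\mathcal K$ of *open* doors, initially empty. The other doors are *closed*. A query with $\|x\|>MR$ is first replaced by $x=0$. Then, for $i=1,\dots,d$, it performs two steps.

1. Compute $z=p_{\mathcal K}(x)$ and $\gamma=\|x-z\|$. If $\gamma\ge\Gamma_i$, reply $(z,f_{\mathcal K}(z))$ and wait for the next query.
2. Otherwise the query *reaches level $i$*. Open all doors of level $i$ that contain $w(x)$.

The simulation ends if a query reaches level $d$. Whenever $z$ is computed, $\theta$ and $v$ denote the variables that represent $\pi$ in (10)–(12) at $z$. Since $\|w(z)-w(x)\|\le\gamma$ and $\Gamma_1<\nu h_1/2$,

$$\text{if }\gamma<\Gamma_1,\text{ then every door active at }w(z)\text{ contains }w(x).\tag{14}$$

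To measure progress at level $i$, put

$$\rho_i(w)=w_i+\sum_{i(c)=i}(-\psi_c(w))_+\,\partial_{w_i}\psi_c(w).$$

This function depends only on $w_{\ge i}$. By (7) and (8), it is Lipschitz with constant $2$.

In Lemmas 8–11, a fixed deterministic algorithm makes fewer than $2^{d-1}$ queries to the simulated oracle.

**Lemma 8.** *The constants $A,A'$ can be chosen so that the following hold simultaneously with probability at least $3/4$.*

*(a) At each reply, $\langle v,y_c\rangle\le\beta E_{i(c)}$ for every closed door $c$ active at $w(z)$.*

*(b) At each reply, $|\langle u_{c,j},u_{c',j}\rangle|\le1/(2q)$ for all $j$ and all distinct doors $c,c'$ active at $w(z)$.*

*(c) If a query $x$ reaches level $i$ while all doors of level $i$ containing $w(x)$ are still closed, then $|\rho_i(w(x))|>h_i/\sqrt M$.*

*Proof.* The simulation reads only the secrets of open doors. Conditionally on its history, the secrets of closed doors are therefore independent and have their original distribution.

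For (c), choose a door $c$ of level $i$ whose core contains $w(x)$. Its contribution to $\rho_i(w(x))$ is

$$-\zeta^2\eta^2h_i(1+\xi_c+\sigma_1).$$

Conditioning on all other secrets and taking a union bound, we find that (c) fails with probability at most

$$d\,2^d\cdot\frac{2}{\zeta^2\eta^2\sqrt M}=O\big(A^2d^{17}4^d2^{-Ad/2}\big).$$

Fix $A$ so that this probability is at most $1/12$ for all $d\ge2$.

For (a), $\langle v,y_c\rangle/E_{i(c)}$ is conditionally a sum of independent signs. By (10), the squares of its coefficients sum to at most $D/m$. By Hoeffding's inequality, (a) fails with probability at most $q2^d\exp(-\beta^2m/(2D))$.

For (b), compare each door, when it is opened, with all doors opened before it. Doors opened together are taken in a fixed order, and at most $q2^d$ doors are opened in all. At each reply, also compare each closed active door with the other active doors. These comparisons cover all pairs in (b), and in each of them one vector is conditionally uniform. Hence (b) fails with probability at most $4Dq^24^d\exp(-m/(8q^2))$.

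Since $q$ and $D$ are $O(d^2)$, a sufficiently large $A'$ makes each of the last two bounds at most $1/12$. □

We now show that the closed doors can be concealed. The correction of the subgradient is a dual certificate of the kind used in sparse recovery [4].

**Lemma 9.** *If (a) and (b) hold, every simulated reply is a valid reply of a $\delta$-oracle for $f$.*

*Proof.* First let $\|x\|\le MR$, and suppose that the reply is made at index $i$. Every closed door $c$ active at $w(z)$ satisfies

$$\Gamma_{i(c)}\le\gamma.\tag{15}$$

This is immediate if $\gamma\ge\Gamma_1$. Otherwise (14) shows that the active doors of levels below $i$ are open, and we know that $\gamma\ge\Gamma_i$.

Since $\Gamma_d\le\gamma\le2MR$, there is a $j$ with $4\gamma\le a_j<8\gamma$. Lemma 7 gives $\|v_j\|\le2\gamma<a_j$, so $r_j=0$ by (10).

By (b), the Gram matrix of the vectors $u_{c,j}$ of the active doors has all eigenvalues at least $1/2$. Let $e\in\Re^m$ be the solution of least norm of

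$$\langle e,u_{c,j}\rangle=\begin{cases}0,&c\text{ active and open},\\ -2\beta a_j,&c\text{ active and closed}.\end{cases}$$

Then $\|e\|^2\le8q\beta^2a_j^2\le\delta\gamma^2$. Obtain $v'$ from $v$ by adding $e$ to block $j$. Since $r_j=0$ and $\|v_j+e\|\le3\gamma<a_j$, the vector $v'$ satisfies (10).

The same $\theta$, together with $v'$, satisfies (11) for *all* doors. For inactive doors this follows from (13). For active open doors, $\langle v',y_c\rangle=\langle v,y_c\rangle$. For an active closed door, (15) gives $y_{c,j}=(E_{i(c)}/a_j)u_{c,j}$. So (a) and (8) yield

$$\langle v',y_c\rangle=\langle v,y_c\rangle-2\beta E_{i(c)}\le-\beta E_{i(c)}\le\psi_c(w(z)),$$

which is (11) with $\theta_c=0$.

Regarding $e$ as a vector of $\Re^n$ supported on block $j$, we conclude that

$$f(z)=f_{\mathcal K}(z),\qquad x-z+e\in\partial f(z).$$

Thus $e$ is a subgradient at $z$ of the function $f+\frac12\|\cdot-x\|^2$, which is strongly convex with modulus $1$. Its value at $z$ exceeds $F(x)$ by at most $\|e\|^2/2\le\delta\gamma^2/2$. This is (3).

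Now let $\|x\|>MR$. The reply is the one given to the query $0$. By the first part and Lemma 7, its value is exact, $\|z\|\le R$, and $f(z)\le f_{\mathcal K}(0)\le0$. On the other hand, $f(y)\ge-R^2+\delta^{-1}(\|y\|-R)_+^2$ implies

$$F(x)\ge-R^2+\tfrac12(1-\delta/2)(\|x\|-R)^2.$$

Put $\alpha=R/\|x\|$, so that $\alpha\le\delta/14$ by (6). Then

$$(1-\delta/2)(1-\alpha)^2-2\alpha^2-(1-\delta)(1+\alpha)^2\ge\delta/2-7\alpha\ge0.$$

Hence $f(z)+\frac{1-\delta}2\|z-x\|^2\le F(x)$, which is again (3). □

In the next two lemmas, distant queries are understood to have been replaced by $0$.

**Lemma 10.** *If a query $x$ reaches level $i+1$, where $1\le i<d$, then $|\rho_i(w(x))|\le3h_{i-1}$.*

*Proof.* At that moment $\gamma<\Gamma_{i+1}$, so $\|\pi\|\le2\Gamma_{i+1}$. Put $w=w(z)$. By (12),

$$|\partial_{w_i}G(w,\theta)|\le2M^{2i}\Gamma_{i+1}=2h_{i-1}.$$

By (14), all doors of level $i$ active at $w$ are open. For these doors, (11) and (8) give

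$$|\theta_c-(-\psi_c(w))_+|\le\|v\|\,\|y_c\|\le2h_{i-1}.$$

Doors of lower level have $\theta_c\le h_{i-1}$. For doors of higher level, $\psi_c$ does not depend on $w_i$. Hence (7) gives $|\rho_i(w)-\partial_{w_i}G(w,\theta)|\le h_{i-1}/2$. Finally, $|\rho_i(w(x))-\rho_i(w)|\le2\gamma\le h_{i-1}/2$. □

**Lemma 11.** *If (c) holds, no query reaches level $d$.*

*Proof.* Define the *$i$-distance* of two queries $x,\tilde x$ as $\|w_{\ge i}(x)-w_{\ge i}(\tilde x)\|_\infty$. Join two queries that reach level $i$ if their $i$-distance is at most $h_i$. Call the connected components *$i$-clusters*. Each has diameter at most $2^dh_i$ in the $i$-distance. For $i<d$, let $k_i$ be the number of $i$-clusters containing a query that reaches level $i+1$.

Take one of these $k_i$ clusters. Let $x^0$ be its earliest query, and let $x^1$ be a member that reaches level $i+1$. When $x^0$ reached level $i$, all doors of level $i$ containing $w(x^0)$ were closed. Otherwise an earlier query would belong to the same cluster. By (c), Lemma 10, the Lipschitz bound on $\rho_i$ and (6), the $i$-distance of $x^0$ and $x^1$ is at least

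$$\frac{(\sqrt M-3)\,h_{i-1}}{2\sqrt d}>2^dh_{i-1}.$$

Queries in different $i$-clusters have $i$-distance greater than $h_i>2^dh_{i-1}$. We have thus found $2k_i$ queries that reach level $i$ and whose pairwise $i$-distances exceed $2^dh_{i-1}$.

If $i\ge2$, these queries lie in different $(i-1)$-clusters, because the $(i-1)$-distance is at least the $i$-distance. Hence $k_{i-1}\ge2k_i$. For $i=1$, we learn that there are at least $2k_1$ queries. If some query reached level $d$, then $k_{d-1}\ge1$ and there would be at least $2^{d-1}$ queries, a contradiction. □

We can now prove the main result.

**Theorem 12.** *There is an absolute constant $C\ge1$ such that, if $d\ge2$ is an integer and*

$$2^{-d}\le\delta\le\tfrac14,\qquad \delta n\ge Cd^7,\qquad \ln\kappa\ge Cd^2,$$

*then $N(n,\kappa,\delta)\ge2^{d-1}-1$.*

*Proof.* For large $C$, the hypotheses imply $n\ge d+Dm$ and $b\le M^{-4d-2}$. So the construction applies, and $\|x^*\|\le R/2$.

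For each choice of secrets, define an oracle for $f$ as follows. It follows the simulation until the simulation ends or is about to give an invalid reply. From then on it returns exact proximal points and their values. This is always a $\delta$-oracle.

Take a deterministic algorithm with at most $2^{d-1}-2$ calls, and treat its output $\hat x$ as one more query. By Lemmas 8, 9 and 11, with probability at least $3/4$ all these queries receive valid simulated replies. Suppose that this happens. If $\|\hat x\|>MR$, then $\|\hat x-x^*\|>R$. Otherwise the reply to $\hat x$ has $\gamma\ge\Gamma_d$, and Proposition 2 gives

$$\|\hat x-x^*\|\ge\Gamma_d/2>bR>R/\kappa.$$

Thus every such deterministic algorithm succeeds with probability at most $1/4$ over the secrets. By averaging, for every randomized algorithm with this number of calls, there is a fixed choice of secrets on which it succeeds with probability at most $1/4$. □

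**Corollary 13.** *Let $\delta_n\in(0,1)$, and let $c,C$ be the constants of Theorems 6 and 12.*

*1. If $\delta_n\le c/(n\sqrt{\ln n})$, then $N(n,\kappa,\delta_n)$ is bounded by a polynomial in $n$ and $\ln\kappa$.*

*2. If $n\delta_n/\ln^7n\to\infty$, it is bounded by no such polynomial. More precisely, there is an absolute constant $c'>0$ such that, for all large $n$ and all $\kappa$ with $\ln\kappa\ge Cn^{2/7}$,*

$$N(n,\kappa,\delta_n)\ge2^{c'(n\delta_n)^{1/7}}.$$

*Proof.* The first part is Theorem 6 with $\varepsilon=1/\kappa$. For the second, note that $N$ is nondecreasing in the tolerance. Put $\delta=\min\{\delta_n,1/4\}$ and $d=\lfloor(n\delta/C)^{1/7}\rfloor$. Then $d/\ln n\to\infty$, so $2^{-d}\le1/n\le\delta$ for large $n$. Theorem 12 applies, and $2^d$ grows faster than every power of $n$. □

**Remark 2.** The lower bound concerns methods that see only $F^\alpha$ and $g^\alpha$, at the given $\lambda$ and $\delta$. It does not cover an outer method that also receives exact subgradients from the inner solver. Nor does it cover one that evaluates $f$ at points of its own choice, for which polynomial methods are known [9, 11]. We have not removed the logarithmic gap around $\delta=1/n$, and we do not claim that the exponents $8$ and $1/7$ are optimal.
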